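# Learning an Exact Model of a Random Opponent at the Information-Theoretic Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-based agent in a repeated game infers an automaton that describes its opponent and then responds optimally to it. The usual benchmark is an opponent whose $n$-state automaton is drawn uniformly at random. This work determines, asymptotically, how much interaction is needed to learn such an opponent exactly. Fix the numbers $k,m\ge2$ of actions of the agent and of the opponent, and let $\nu$ be the positive root of $\nu=1-e^{-k\nu}$. We prove a sharp threshold at $(k-1)\nu\, n\log_m n$ stages. With $1-\varepsilon$ times this number, every agent fails with probability tending to one. With $1+\varepsilon$ times this number and $n$ large, a randomized polynomial-time agent that knows $n$ obtains an exact model of the opponent's future behavior with probability at least $1-\varepsilon$. It does so in a single play, with no reset and no teacher.

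## 1 Introduction

An agent that adapts to another agent pays for every example that it collects. Carmel and Markovitch [1998] proposed to save interaction by spending computation: the agent fits a finite automaton to the history and plans against it. They tested this idea against automata with random transitions and outputs, and found it far more economical than reinforcement learning. They also noted the contrast with the worst case, where exponentially many stages are unavoidable [Fortnow and Whang, 1994].

How far can this saving go? Each stage reveals one action of the opponent, so the play must be long enough to spell out a description of its automaton. There are several reasons to expect a much longer play. The agent does not see the opponent's state and cannot restart it. It must travel to a transition in order to test it, and the test leaves it in an unknown place. No teacher points out the last errors in the model. Finally, finding a smallest automaton consistent with given data is NP-hard [Gold, 1978].

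We show that against a random opponent all these obstacles together cost an arbitrarily small fraction of the play. For fixed action sets and large known $n$, a polynomial-time agent learns an exact model in asymptotically as many stages as it takes to write the model down. For the Prisoner's Dilemma this number is about $0.797\,n\log_2n$.

Previous work gives polynomial bounds for random automata. The classical results are collected by Trakhtenbrot and Barzdin [1973]. Freund *et al.* [1993] learn randomly labeled automata from a random walk, with polynomially many abstentions. Ron and Rubinfeld [1995] learn exactly, without a reset, in time polynomial in the cover time. Random play reaches some states only rarely, since their stationary probability is polynomially smaller than $1/n$ [Addario-Berry *et al.*, 2020]. Other results restart the automaton for every query [Angluin *et al.*, 2009] or example [Cheng, 2026]. We know of no earlier bound of order $n\log n$ for exact learning in a single play.

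Section 2 states the results. Section 3 establishes the properties of random automata that we use, and Section 4 proves the lower bound. Section 5 describes and analyzes the agent. Section 6 concludes.

## 2 A framework for learning a random opponent

The agent has a set $\Sigma$ of $k\ge2$ actions, two of which are denoted $a$ and $b$. The opponent has $m\ge2$ actions.

**Definition 1** *A* random opponent *is a Moore machine with a set $Q$ of $n$ states and initial state $q_0$. The successors $qc\in Q$, for $q\in Q$ and $c\in\Sigma$, and the outputs $F(q)$ are independent and uniformly distributed.*

In state $q$ the opponent plays $F(q)$. The agent simultaneously plays some $c$, and the state becomes $qc$. For a word $w$, we write $qw$ for the state reached and $\mathrm{out}(q,w)$ for the $|w|$ outputs observed. States $q,q'$ are *equivalent* if $\mathrm{out}(q,w)=\mathrm{out}(q',w)$ for all $w$. A word $w$ *merges* them if $qw=q'w$.

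**Definition 2** *An agent* identifies *the opponent in $T$ stages if, after at most $T$ stages, it returns an automaton whose initial state is equivalent to the opponent's current state.*

Put $T^*=(k-1)\nu\,n\log_mn$, where $\nu>0$ solves $\nu=1-e^{-k\nu}$. Probabilities are over the opponent and the agent's coins.

**Theorem 1** *Fix $k,m\ge2$ and $\varepsilon>0$.*

1. *Every agent, whatever its computational power, identifies a random opponent in $(1-\varepsilon)T^*$ stages with probability $o(1)$.*
2. *There is a randomized polynomial-time agent that, given $n$, identifies a random opponent in $(1+\varepsilon)T^*$ stages with probability at least $1-\varepsilon$, for all large $n$.*

**Corollary 2** *With probability at least $1-\varepsilon$ for large $n$, the agent of Theorem 1 can play an exact best response in the game that remains after $(1+\varepsilon)T^*$ stages, for discounted or limit-of-means utility.*

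*Conversely, let $k=m$, and let the agent receive 1 for matching the opponent's action and 0 otherwise. After $(1-\varepsilon)T^*$ stages, any learning method has probability $o(1)$ of producing a strategy that is a discounted best response after every finite sequence of further moves by the agent.*

**Proof.** A best response to a known automaton can be computed efficiently [Carmel and Markovitch, 1998, Theorem 1]. For the converse, such a strategy always plays the opponent's next action. Feeding it its own predictions therefore recovers $\mathrm{out}(q,w)$ for the current state $q$ and every $w$. □

Logarithms are binary unless marked. "W.h.p." means with probability $1-o(1)$. A constant is *absolute* if it depends only on $k$ and $m$. Other constants may depend on parameters that are fixed before $n$ grows. We write

$$L=\lceil\log_mn\rceil,\qquad D=\log^4n,\qquad r=\lceil(\log n)^{1/2}\rceil,\qquad \ell=\lceil(\log n)^{1/4}\rceil .$$

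## 3 The structure of a random opponent

The agent will move in two ways: by single actions, and by two fixed words that keep it in a small part of the automaton.

**Definition 3** *A* move set *$\Gamma$ is either $\Sigma$ or $\Gamma_j=\{a,\ b^ja\}$ for a fixed $j\ge1$. The set of states reachable from $X$ by at most $i$ moves is $B_i(X)$. A set is* closed *if $B_1(X)=X$. Two states are* $\Gamma$-twins *if every move merges them.*

In particular, every state is its own twin.

### 3.1 Counting transitions and preimages

**Lemma 3** *Each of the following holds w.h.p.*

*(a) For an absolute $\theta>0$ and $\rho=\lfloor\theta\log n\rfloor$, every set of $v\le7\rho$ states spans at most $v$ transitions.*

*(b) Given $\eta>0$, for some $\kappa>0$ every set of $v\le\kappa n$ states spans at most $(1+\eta)v$ transitions.*

*(c) Given $\delta>0$, for some $\delta'>0$ at most $\delta n$ transitions enter any set of at most $\delta'n$ states.*

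**Proof.** Some $v$ states span at least $v+x$ transitions with probability at most
$$\binom nv2^{kv}(v/n)^{v+x}\le(e2^k)^v(v/n)^x .$$
Summing over $v$, with $x=1$ or $x=\eta v$, gives (a) and (b). Part (c) fails with probability at most $2^n2^{kn}(\delta')^{\delta n}$. □

Iterating (c), a sufficiently small fraction of the states has a small preimage under any fixed word.

**Lemma 4** *Fix $C$. W.h.p., for every word $w$ with $|w|\le C\log n$, each state has at most $D$ preimages under $w$. If also $|w|\ge L$, at most $D$ states share any one value of $\mathrm{out}(\cdot,w)$.*

**Proof.** Fix $w$ and partition the states by $qw$, or by $\mathrm{out}(q,w)$. Take $s=\lceil\log n\rceil$ independent uniform states and reveal their walks in turn. A walk meets itself or an earlier walk with probability at most $s(|w|+1)^2/n$. Otherwise it ends in a new state, and it repeats the outputs of the first walk with probability $m^{-|w|}$. Hence, in either case,
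$$\mathbb E\sum_{\text{classes }K}|K|^s\le n\big(s(|w|+1)^2+1\big)^{s-1}.$$
By Markov's inequality, a class exceeds $D$ with probability $n^{-\omega(1)}$. There are only polynomially many words. □

### 3.2 Telling states apart

**Lemma 5** *Fix a move set $\Gamma$. W.h.p. the following hold for all states $q,q'$.*

*(a) If they are not $\Gamma$-twins, there is a* good prefix *$u\in\Gamma^2$: no word of length at most $\rho$ that begins with $u$ merges them.*

*(b) Let $t\ge\ell$ be such that all words in $\Gamma^t$ have length at most $\rho$. For uniform $v\in\Gamma^t$,*
$$\Pr\big[\,qv\ne q'v\ \text{ and }\ \mathrm{out}(q,v)=\mathrm{out}(q',v)\,\big]\le2^{-t/5}.$$

**Proof.** By Lemma 3(a), a connected subgraph with at most $7\rho$ states has at most one undirected cycle. It therefore has at most two simple paths between any two states. This use of sparsity is familiar from random walks on digraphs [Bordenave *et al.*, 2018].

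The *displacement* of an undirected walk is its number of forward steps minus its number of backward steps. Suppose that two distinct non-backtracking walks in such a subgraph have the same ends and the same displacement. They differ by a nonzero number of turns around the cycle, so the cycle has displacement zero. The states can then be given heights that increase by one along every transition. This has two consequences.

First, at most two words of a given length up to $\rho$ lead from $q$ to a given state. Three such words would trace a subgraph with heights, and hence three simple paths.

Second, distinct states $q,q'$ have at most two prefix-minimal merging words of length up to $\rho$. Each such word gives a non-backtracking walk of displacement zero, forward from $q$ and then backward to $q'$. Three of them would trace a subgraph with heights. A repeated state on one walk would then mean an earlier merge, so all three would be simple paths.

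(a) We need $u\in\Gamma^2$ that is prefix-incomparable with these minimal words. Distinct moves begin with distinct actions. If the first action of some move begins no minimal word, take that move twice. Otherwise $|\Gamma|=2$, and each move shares its first action with exactly one minimal word. Take a move $\gamma$ that does not merge $q,q'$. The corresponding minimal word is not a prefix of $\gamma$, so one of the two words in $\gamma\Gamma$ is incomparable with it.

(b) Fix the transitions, and let $Z$ be the probability in question, as a function of the outputs $F$. To bound $\mathbb EZ^s$ for $s=\lceil\log n\rceil$, draw $s$ independent words in turn. For the current word, let $x_i,x_i'$ be the states reached from $q,q'$ after $i$ moves. Of the conditions on outputs, retain only $F(x_i)=F(x_i')$ for $\lfloor t/2\rfloor\le i<t$.

Words in $\Gamma^i$ have at most $i+1$ different lengths. Thus $x_i$ equals any given state with probability at most $2(i+1)2^{-i}$. All directed cycles traced by walks of length at most $\rho$ from $q$ coincide, and so cover at most $\rho$ states. The equations of earlier words involve at most $2st$ states. Consequently, except with probability $2^{-t/4}$, the retained $x_i$ are distinct and occur in no earlier equation.

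Suppose this happens and the word does not merge the pair. Each of at least $t/2$ new states must then agree in output with a different state. Given all other outputs, this has probability at most $m^{-t/4}$. Therefore $\mathbb EZ^s\le(2\cdot2^{-t/4})^s$, and $Z>2^{-t/5}$ has probability $n^{-\omega(1)}$. Take a union bound over $q,q',t$. □

By (a) and (b) with $\Gamma=\Sigma$, equivalent states are $\Sigma$-twins. The expected number of pairs of distinct $\Sigma$-twins is at most $n^{2-k}\le1$. So w.h.p.

$$\text{equivalent states have the same successors, and at most }\log n\text{ states have an equivalent partner.}\tag{1}$$

### 3.3 Reaching states

**Lemma 6** *Fix a move set. There are constants $\kappa,\Delta>0$ such that w.h.p.:*

*(a) $|B_1(X)|\ge\frac32|X|$ whenever $|X|\le\kappa n$.*

*(b) Every state reachable from a state $q$ is reachable from it in $\Delta\log n$ moves.*

*(c) Given $\delta>0$, there are constants $\delta'>0$ and $R$ such that $|B_\infty(X')\setminus B_R(X)|\le\delta n$ whenever $|X|\ge\delta n$ and $|X'|\le\delta'n$.*

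**Proof.** (a) The moves from $X$ trace a subgraph with $O(|X|)$ states. States of $X$ have out-degree at least two in it, and only states of $B_1(X)\setminus X$ can have out-degree zero. Its transitions thus outnumber its states by at least $|X|-|B_1(X)\setminus X|$. For small $\kappa$, Lemma 3(b) bounds this excess by $|X|/2$.

For (b) and (c) we use an exploration process, as in Karp [1990]. For $\Gamma_j$, first reveal all $b$-transitions. Let $E(y)$ be the set of final transitions of the moves from $y$. Start a queue with $E(X)$. At each step, remove its first transition, reveal the uniformly random target $y$, and append the members of $E(y)$ that were never queued. There are at most $kn$ steps. The first $i$ generations of the queue reveal $B_i(X)$.

Let $d_t$ be the conditional expected number of transitions appended at step $t$. It never increases. For fixed $0<\zeta\le\kappa/36$, Azuma's inequality shows that the total appended stays within $\zeta n$ of $\sum d_t$, except with probability $2\exp(-\zeta^2n/2k^3)$.

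Let $1\le|X|\le\kappa n$. By (a), one of the first $1+\log_{3/2}(n/|X|)$ generations has at least $\kappa n/3$ members. Within $1+k/\zeta$ further generations, one has at most $\zeta n$ members. Let $\tau$ be the start of the first such generation. Between these two moments,
$$\sum(d_t-1)\le3\zeta n-\kappa n/3\le-\kappa n/4 .$$
Hence $d_t\le1-\xi$ from time $\tau$ on, where $\xi=\kappa/4k$.

(b) Take $X=\{q\}$. Once $d_t\le1-\xi$, the expected size of a generation is at most $1-\xi$ times the size of the preceding one. The queue is therefore empty after $O(\log n)$ more generations, except with probability $n^{-2}$.

(c) Shrink $X$ to $\lceil\delta'n\rceil$ states. At time $\tau$, add the unqueued members of $E(X')$. The process ends within $(3\zeta+k\delta')n/\xi$ further steps. Every state of $B_\infty(X')$ outside the ball found by time $\tau$ belongs to $X'$ or is revealed in these steps. That ball has radius bounded in terms of $\zeta$ and $\delta'$. Choose $\zeta$ small in terms of $\delta$. Then choose $\delta'$ small enough also to permit a union bound over $X$ and $X'$. □

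By (a), nonempty closed sets have more than $\kappa n$ states. By (c), no two are disjoint. There is thus a unique minimal one, the *core*, and it is reachable from every state. Parts (a) and (c) also give

$$|X'|=o(n)\ \Longrightarrow\ |B_\infty(X')\setminus\text{core}|=o(n),\tag{2}$$

$$|X|\ge n2^{-r/4}\ \Longrightarrow\ |\text{core}\setminus B_r(X)|=o(n).\tag{3}$$

For (3), note that $\lfloor r/2\rfloor$ moves already reach more than $\kappa n$ states. We call the core of $\Gamma_j$ the *hub* and denote it by $H$.

**Lemma 7** *For large $n$ the following hold.*

*(a) W.h.p. every state reaches $(\nu+o(1))n$ states by actions in $\Sigma$, and $|Qa^L|=o(n)$.*

*(b) Given $\beta>0$, there is $j$ such that $|H|\le\beta n$ with probability at least $1-\beta$.*

*(c) Given $j$ and $\delta>0$, there is $J$ such that, with probability at least $1-\delta$, all but $\delta n$ states $q$ satisfy $qa^J\in H$.*

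**Proof.** We use one fact about random mappings [Flajolet and Odlyzko, 1990]. For fixed $i$, the image of the $i$-th iterate has expected size $(1-\tau_i+o(1))n$, where $\tau_0=0$ and $\tau_{i+1}=e^{\tau_i-1}$. Since $\tau_i\to1$, w.h.p. $|Qa^L|=o(n)$.

Run the exploration from $q_0$. W.h.p. its first $t$ targets include $n(1-e^{-t/n})+o(n)$ distinct states, uniformly in $t$.

(a) For $\Sigma$, the process finds $xn>\kappa n$ states in $kxn$ steps. Thus $x=1-e^{-kx}+o(1)$, so $x=\nu+o(1)$. By (2) the same holds from every state.

(b) For $\Gamma_j$, the queue after $t$ steps has length at most $n(1-e^{-t/n})+|Qb^j|-t+o(n)$. At $t=\lfloor\beta n/2\rfloor$ this is negative, with the required probability, once $j$ is large.

(c) Condition on the exploration of $X=B_\infty(q_0)$ for $\Gamma_j$, with $|X|>\kappa n$. Revealed $a$-transitions lead into $X$, the others are uniform, and $Xa\subseteq X$. Hence
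$$\Pr[qa^J\notin X]\le(1-\kappa)^J+(J+1)^2/n .$$
Apply Markov's inequality. By (2) and Lemma 3(c), only $o(n)$ states are mapped by $a^J$ into $X\setminus H$. □

The constant $\nu$ is due to Grusho [1973]. Berend and Kontorovich [2016] showed that it also gives the size of the minimized automaton.

## 4 Bounding the interaction from below

**Proof of Theorem 1, part 1.** Fix the agent's coins. Within $T$ stages it can return at most $m^T$ different models. Replace each by its minimal form.

Suppose that the opponent satisfies (1), Lemma 4 and Lemma 7(a), and that a model with $N$ states is correct. Then $(\nu-o(1))n\le N\le n$. Choose for each model state $x$ an equivalent state $\phi(x)$ of the opponent. The map $\phi$ is injective. Moreover $\phi(x)c=\phi(xc)$, unless the transition enters a state that has an equivalent partner. There are at most $kD\log n$ such exceptions.

For a fixed model, the probability that such an injection exists is at most
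$$n^N\,2^{kN}\,n^{-kN+kD\log n}\le n^{-(k-1)\nu n+o(n)} .$$
For $T\le(1-\varepsilon)T^*$ we have $m^T\le n^{(1-\varepsilon)(k-1)\nu n}$. A union bound completes the proof. □

## 5 Learning the model

### 5.1 Background

Rivest and Schapire [1993] replace a reset by a *homing word*, whose outputs determine the state in which it ends. Combined with a set of distinguishing tests, this allows transitions to be identified one at a time, as in the $hW$-inference of Groz *et al.* [2020]. With the lemmas above, that method takes $O(n\log n)$ stages. It pays separately for travel, for repeated tests and for homing, so we can afford it on only a small part of the automaton.

Our agent applies it first to the hub. It then studies other states by letting the action $a$ carry them into the hub. About $L$ stages reveal the point of arrival. This measurement is not needed for $a$-transitions, which accounts for the factor $k-1$. When a transition is met again, a short test recognizes the earlier result.

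Short tests occasionally err, and checking each result separately would be too expensive. We check them in groups [Dorfman, 1943], arranged in a graph of large girth as in the codes of Gallager [1962] and Tanner [1981].

### 5.2 An exact procedure

We henceforth assume the conclusions of Section 3, and take probabilities over the agent's coins. Let $N=\lceil20/\theta\rceil$. Draw a uniform word $h_0$ of length $N\rho$, and uniform words $v_1,\dots,v_N$ of length $\rho-2$. Put
$$h=a^Lh_0,\qquad W=\{uv_i:\ u\in\Sigma^2,\ 1\le i\le N\}.$$

**Lemma 8** *W.h.p. any two states with equal outputs on $h_0$ are merged by it, and any two states with equal outputs on all of $W$ are equivalent.*

**Proof.** Apply Lemma 5(b) to the $N$ blocks of $h_0$. A given pair violates the first claim with probability at most $2^{-N\rho/5}\le n^{-3}$. For a pair that are not $\Sigma$-twins, apply it to the words $v_i$ after a good prefix. This again gives at most $n^{-3}$. Twins with the same output are equivalent. □

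The *name* of a state is its list of outputs on $W$. The agent knows states by name, that is, up to equivalence. By (1), any member of a class may represent it in an expression such as $xu$. Identifying equivalent states changes the size of a set by at most $\log n$ and keeps the bounds of Lemma 4 polylogarithmic. We make this identification without further comment.

When $h$ is played, call the outputs on $h_0$ its *signature*. A signature determines the final state, and there are at most $|Qa^L|=o(n)$ signatures. An *address* is a signature, or a pair consisting of a name and a move. Each address denotes one state. It is *resolved* when all the tests have been run from that state, so that its name is known.

```
Procedure Explore(Γ, W)
  repeat
    play h and read the signature σ
    if σ is unresolved
      run one of its missing tests
    else if an unresolved address (x, γ) can be reached
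            through resolved addresses
      travel to a nearest one, play γ and record the outputs
      run one of its missing tests
    else
      return
```

Figure 1: The exact procedure. Its table is kept between calls.

On return, the agent knows the current state and all moves reachable from it, with their outputs. Every iteration except the last completes a missing test. By Lemma 6(b), its trip takes at most $\Delta\log n$ moves.

### 5.3 Learning the hub

Until Section 5.5, the move set is $\Gamma_j$. Write *Home* for Explore$(\Gamma_j,W)$, and put $H^+=B_\infty(Qh)$. By (2), $|H^+\setminus H|=o(n)$.

A trip of at most $r$ moves takes $o(\log n)$ stages. The next lemma shows that longer trips are rarely needed.

**Lemma 9** *Let each state of $H^+$ carry $O(1)$ tasks. The tasks are served one at a time, and each has an end position in $Q$. Call a task* stuck *if, just after it is served, at most $2^{o(r)}$ states within $r$ moves of its end position carry unserved tasks. Suppose that, apart from some exceptional tasks, each state is the end position of at most $2^{o(r)}$ tasks. Then only $o(n)$ non-exceptional tasks are stuck.*

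**Proof.** Let $A$ consist of the first $\lceil n2^{-r/4}\rceil$ distinct end positions of stuck tasks, or of all of them if there are fewer. Until $A$ is full, at most $|A|2^{o(r)}=o(n)$ non-exceptional tasks are stuck. Once it is full, $B_r(A)$ contains all but $o(n)$ states of $H^+$, by (3). Only $|A|2^{o(r)}=o(n)$ states of this ball still carry tasks. So only $o(n)$ tasks remain. □

**Lemma 10** *The first call of Home takes at most $C_1|H|\log n+o(n\log n)$ stages, with $C_1$ absolute. It yields the hub, with its names, moves and outputs. Any $s$ later calls take $O(s\log n)+o(n\log n)$ stages in total.*

**Proof.** There are at most $2|W||H|+o(n)$ tests to run. Apart from travel, each iteration takes at most an absolute constant times $\log n$ stages.

Regard the test $v$ at the address $(x,\gamma)$ as a task of $x$ with end position $x\gamma vh$. Lemma 4 bounds the multiplicity of end positions. A trip longer than $r$ moves follows either a stuck task or one of the $o(n)$ tests of signatures. By Lemma 9, all travel takes $o(n\log n)$ stages.

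The call ends with a known closed set, and the hub is the minimal closed subset of it. Only $o(n)$ tests are left for later calls. □

After a call of Home, the agent can reach any chosen hub state with certainty in $O(\log n)$ stages.

### 5.4 Guessing and checking

Suppose that we are given a fixed word $w$, a set $P\subseteq H$, and for each $p\in P$ a list $\Lambda_p\subseteq H$ of bounded size. We want to find the states $pw$. Call $p$ *lost* if $pw\notin H$. Call it a *miss* if it is not lost and $\Lambda_p$ contains no twin of $pw$. The agent is not told which case holds.

**Theorem 11** *There is a polynomial-time procedure, Measure, that w.h.p. accepts all but $n_{\rm lost}+o(n)$ members of $P$. For every accepted $p$ it correctly returns $\mathrm{out}(p,w)$ and a twin $x_p\in H$ of $pw$. It takes at most*
$$L\,n_{\rm miss}+C_2\,n_{\rm lost}\log n+o(n\log n)\tag{4}$$
*stages, where $C_2$ depends on $j$ but not on $w$.*

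The procedure has two parts, and the theorem follows at once from the two lemmas that analyze them. A guess $x_p$ is *right* if it is a twin of $pw$.

The first part calls Home and sets $S_p=\Lambda_p$. It pays eight visits to each $p$, running twice through the four prefixes in $\Gamma_j^2$. It keeps a believed position, from which it always travels to a nearest state that is still due a visit.

```
Procedure Visit(p, u)
  draw v uniformly among the sequences of ℓ moves
  play w u v
  keep in S_p the states x for which out(xu, v) was observed
  if S_p is empty                                   {refill}
    draw v' like v, and play a^L v'
    S_p ← all x in H for which out(xuv, a^L v') was observed
  if S_p is empty
    call Home
  else
    take any x in S_p; the believed position is its image
    under all that was played after w
```

Figure 2: One visit. If the last four visits to $p$ need no refill, any remaining member of $S_p$ becomes the guess $x_p$.

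**Lemma 12** *W.h.p. the first part stays within the bound (4), gives guesses to all but $n_{\rm lost}+o(n)$ states, and makes at most $2n2^{-\ell/6}$ wrong guesses.*

**Proof.** An *accident* occurs when a candidate survives a random word $v$ or $v'$ without having merged with the opponent's true state by its end. By Lemma 4, the number of candidates before either word is polylogarithmic. By Lemma 5(b) and Markov's inequality, w.h.p. there are at most $n2^{-\ell/6}$ accidents.

A visit without an accident ends with the correct believed position, wherever it really began. Call $p$ *clean* if no accident occurs in its visits or in the visits immediately before them. At most $2n2^{-\ell/6}$ states are not clean.

Let $p$ be clean. All its visits really start at $p$. A twin of $pw$ is never deleted, and any other candidate is deleted in the visit that uses its good prefix. Hence a guess, if there is one, is right. If $p$ is neither lost nor a miss, there is no refill. If it is a miss, a refill occurs in the first four visits and inserts $pw$, so there is no second refill.

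A clean miss therefore costs $L+o(\log n)$ stages. A lost or unclean state costs $O(\log n)$, and every other state costs $o(\log n)$.

It remains to bound travel. Treat visits as tasks, and those of lost or unclean states as exceptional. Every other visit to $p$ ends at $pz$, where $z$ is one of $2^{O(\ell)}$ words of length $O(\log n)$. Since $\ell=o(r)$, Lemmas 4 and 9 apply. There are at most $8n_{\rm lost}+o(n)$ long trips. □

**Lemma 13** *Given guesses of which at most $2n2^{-\ell/6}$ are wrong, the agent can w.h.p., in $o(n\log n)$ stages, accept all but $o(n)$ of them, accept no wrong guess, and obtain $\mathrm{out}(p,w)$ for each accepted $p$.*

**Proof.** Let $g=\lceil3\log\log n\rceil$. Give each state $p$ that has a guess twelve tasks, three for each $u\in\Gamma_j^2$. A task with prefix $u$ has end position $x_pu$.

*Planning.* Without playing, we arrange the tasks in *chains*. Let $G$ be the bipartite graph that joins each chain to the states whose tasks it contains. Begin a chain with any unused task. While it has fewer than $g$ tasks, append, if possible, an unused task whose state

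- is within $r$ moves of the last end position, and
- is at distance more than $4g$ from the chain in $G$.

The girth of $G$ exceeds $4g$, and no chain uses a state twice. A ball of radius $O(g)$ in $G$ has $2^{O(g\log g)}=2^{o(\ell)}$ vertices. Thus the last task of a chain that ends early is stuck. For a right guess, the end position is $pwu$, so Lemma 4 bounds its multiplicity. Apply Lemma 9, with the tasks of wrong guesses as exceptions. It shows that $o(n)$ chains end early. There are therefore $o(n)$ chains in all.

*Testing.* A chain defines a word $wu_1z_1wu_2z_2\cdots wu_t$, where the $z_i$ are the connecting trips. Its length is $O(gr)=o(\log n)$. To run the chain, call Home, travel to its first state and play this word. Then play $\lfloor\rho/(2j+2)\rfloor$ random moves, and compare their outputs with those predicted from the last end position. Repeat the run a sufficiently large constant number of times. The chain *fails* if any comparison does.

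A chain whose guesses are all right does not fail. Suppose that exactly one guess $x_p$ is wrong, and that its task uses a good prefix for $pw$ and $x_p$. Let $z$ be the rest of the chain's word, starting with this prefix. The opponent reaches $pwz$, while the last end position is $x_pz$. The random moves cannot merge these states, since the total length is at most $\rho$. By Lemma 5(b), each run detects the error with probability $1-n^{-\Omega(1)}$. So w.h.p. every such chain fails.

In addition, *audit* each guess independently with probability $1/\log n$. An audit finds the names of $pw\gamma$ for both moves $\gamma$, calling Home before each test. It fails exactly when the guess is wrong. Each chain or audit costs $O(\log n)$ stages, so the total is $o(n\log n)$.

*Acceptance.* We claim that w.h.p. every wrong guess has a failed chain or audit within distance $2g$ in $G$. Suppose that no chain within this distance of a wrong guess $p$ fails. Each wrong guess within distance $2g-2$ of $p$ lies in three chains that use a good prefix for it. Each of these chains must contain another wrong guess. Because the girth exceeds $4g$, following them produces at least $2^g\ge\log^3n$ distinct wrong guesses within distance $2g$. The probability that none is audited is at most $e^{-\log^2n}$. This proves the claim.

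Accept $p$ if there is no failure within distance $2g+2$. By the claim, $p$ and all states that share a chain with it have right guesses. Those chains really played $w$ from $p$, so $\mathrm{out}(p,w)$ was observed. Every rejected state is within distance $2g+3$ of a wrong guess. The number rejected is at most $2n2^{-\ell/6}\,2^{o(\ell)}=o(n)$. □

### 5.5 The complete agent

The agent uses constants $j,R,J,K$, chosen below. Define the *key* of a state by
$$\alpha(q)=qa^{J+1}.$$
The key of a hub state is known once the hub is known. If $\alpha(q)$ is a known hub state, so is $\alpha(qa)=\alpha(q)a$. If $x\in H$ is a twin of $qca^J$, then $\alpha(qc)=xa$.

The *long name* of $q$ consists of $F(q)$ and the names of $\alpha(qu)$ for $u\in\Sigma^2$. It determines $q$ up to equivalence. Indeed, if $q,q'$ are not $\Sigma$-twins and $u$ is a good prefix for them, then $\alpha(qu)$ and $\alpha(q'u)$ are not $\Sigma$-twins either, so their names differ. A long name can also be measured directly, with the tests
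$$W'=\{ua^{J+1}v:\ u\in\Sigma^2,\ v\in W\}.$$
The size of $W'$ is bounded by an absolute constant.

```
Algorithm Identify
1. call Home;  P ← H;  make all lists Λ(y, c) empty
2. for each word uc with |uc| ≤ R+3, in order of length
     if c = a
       α(pua) ← α(pu)a for all p in P
     else
       remove from P each p whose key α(pu) is shared
         by more than K members of P
       split P into K batches, with distinct keys in each batch
       for each batch in turn
         run Measure with w = u c a^J and Λ_p = Λ(α(pu), c)
         remove from P the members that were not accepted
         for each accepted p
           α(puc) ← x_p a;  add x_p to Λ(α(pu), c)
3. for p in P, |u| ≤ R and c in Σ
     compute the long names of pu and puc
     enter the address (pu, c) as resolved in a new table
   run Explore(Σ, W') with long names and this table
   return the resulting automaton and its current state
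```

Figure 3: The learning agent.

**Proof of Theorem 1, part 2.** Let $\beta>0$ be small. Choose the constants in the following order.

1. Choose $j$ by Lemma 7(b). Then $\kappa n<|H|\le\beta n$, where $\kappa$ depends on $j$.
2. Choose $R$ by Lemma 6(c) for $\Sigma$, so that any $\kappa n/2$ states reach, within $R$ actions, all but $\beta n$ of the states reachable from $q_0$.
3. Choose $J$ by Lemmas 7(c) and 3(c), so that the total number of pairs $(p,uc)$ with $|uc|\le R+3$ and $puca^J\notin H$ is at most $\min(\kappa/8,\ \beta/C_2)\,n$.
4. Choose $K$ so that at most $\kappa n/8$ states are removed for sharing a key. Lemma 3(c) allows this, since for each $u$ at most $n/K$ keys are shared by more than $K$ states.

Measure is called a constant number of times. For large $n$, all the events used hold together with probability at least $1-3\beta$.

*Correctness.* By Theorem 11 and induction on length, all recorded keys are correct. The outputs $F(pu)$ needed for long names occur in the returned strings $\mathrm{out}(p,uba^J)$. Step 3 therefore starts with a correct table. Explore adds only correct entries, and it stops when everything reachable from the current state is resolved. The returned model is exact.

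*Step 1.* By Lemma 10, it takes at most $(C_1\beta+o(1))n\log n$ stages.

*Step 2.* Charge each accepted miss to the transition $(pu,c)$. Two members of one batch are charged to different transitions, since their keys differ. Once a transition $(q,c)$ is charged, the list $\Lambda(\alpha(q),c)$ contains a twin of $qca^J$, so it is never charged again. Here $c\ne a$, and $q$ is reachable from $q_0$. By Lemma 7(a), there are at most $(k-1)(\nu+o(1))n$ accepted misses.

A miss that is not accepted removes a state from $P$, which happens at most $\beta n$ times. The lists have bounded size, since each call adds at most one member to each. Summing (4), Step 2 takes at most
$$\big((k-1)\nu+\beta\big)nL+\beta n\log n+o(n\log n)$$
stages.

*Step 3.* At most $\kappa n/4+o(n)$ states were removed, so $|P|\ge\kappa n/2$. By the choice of $R$, at most $k\beta n+o(n)$ addresses remain to be resolved. Each needs $|W'|$ iterations. For large $n$, an iteration takes at most an absolute constant times $\log n$ stages, because the move set is now $\Sigma$.

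The total is at most $T^*+(C_3\beta+o(1))n\log n$, with $C_3$ absolute. Take $\beta$ small in terms of $\varepsilon$, and let the agent stop if it reaches its allowance of stages. Its computations are string comparisons and searches in graphs of polynomial size. □

## 6 Conclusions

The model-based approach rests on the hope that analysis can replace interaction. For exact learning of a uniformly random opponent, with fixed action sets and known size, this replacement can be carried to its limit in polynomial time. The number of stages is asymptotically the description length of the opponent, measured in its own actions. In matching games, no method that learns a strategy directly can do better, if the strategy must remain optimal after arbitrary moves by the agent.

The result is asymptotic. The constants in the construction are large, and we make no claim for opponents as small as the twenty-state automata of Carmel and Markovitch. The lower bound concerns an exact model, or a response that is optimal everywhere. It does not limit how quickly an agent can find one profitable cycle. The agent also ignores payoffs while it learns, which is safe only because a random automaton has no small traps such as the punishment state of Grim. It remains open whether the same threshold can be attained by an agent that uses little more than consistency with the history, and what replaces it when the opponent's actions are observed with noise.
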